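# Constructing Arbitrary Episodes from Subepisodes of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we extend the construction of episodes from serial episodes to *arbitrary* episodes. Two vertices of an episode form a *parallel pair* if they have the same event type and neither precedes the other. An episode is known to be constructible from serial episodes exactly when it has no parallel pair. We show that an episode with $p$ parallel pairs occurs in a window whenever all of its subepisodes of *width* at most $C\cdot 2^{p/2}$ occur there. Here $C$ is an absolute constant, and the width is the number of serial episodes needed to cover the vertices. Next, we design an algorithm that finds either an occurrence or a subepisode of width at most $2^p$ that does not occur. Finally, we show that the order $2^{p/2}$ is optimal when the number of event types is unrestricted.

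## 1 Introduction

A basic problem in mining time-related data is to decide in which parts of the data a pattern occurs. In the *episode mining* of Mannila *et al.* [8], the data is an event sequence, its parts are *windows*, and a pattern is an *episode*, that is, a partially ordered collection of event types. The simplest episodes are the totally ordered ones, called *serial episodes*. It is therefore natural to ask when the occurrences of a complicated episode can be recovered from those of its simple parts.

Katoh and Hirata [6] called an episode *constructible from serial episodes* if it occurs whenever all of its serial episodes occur. They proved that every *elliptic* episode has this property. Later, they showed that an episode has this property if and only if it is *parallel-free*, that is, any two vertices with the same event type are ordered [7]. To our knowledge, this characterization is the strongest earlier result on constructibility. Parallel-free episodes include the bipartite episodes of Katoh *et al.* [5], and Tatti and Cule [10] have mined them under the name of *strict* episodes.

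Note that the characterization gives no positive information once a single *parallel pair* is present, that is, two unordered vertices with the same event type. Such pairs arise whenever two concurrent branches use the same event type, and for general episodes it is NP-hard to decide occurrence [9].

In this paper, we determine how complicated the parts must be for general episodes. We measure a subepisode by its *width*, so that the serial episodes are those of width 1. Let $c(D)$ be the least $k$ such that an episode $D$ occurs whenever all of its subepisodes of width at most $k$ occur. As in [6, 7], occurrence is considered in all parallel-free acyclic transitive labeled digraphs, which include all windows. Suppose that $D$ has $p$ parallel pairs, involving $q$ vertices in total. Our main theorem states that

$$c(D)=O(2^{p/2})\qquad\text{and}\qquad c(D)\le (q+1)^2\min\{2^{\lfloor p/2\rfloor},2^q\}.$$

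These bounds do not depend on the size of the episode, the size of the window or the number of event types. The case $p=0$ gives $c(D)=1$, which is the constructibility theorem of [7] and contains that of [6].

Next, we design the algorithm NarrowWitness. It gives the further bound $c(D)\le r(D)$, where $r(D)\le 2^p$ is the number of consistent ways to order the parallel pairs. This bound spends one serial episode on each ordering. The main theorem needs only about the square root of $2^p$, because no parallel pair meets both the past and the future of a vertex.

Finally, for every $p$, we construct an episode with $c(D)\ge 2^{\lfloor p/2\rfloor}$, using a number of event types that grows with $p$. Hence the largest value of $c(D)$ over all episodes with $p$ parallel pairs is $\Theta(2^{p/2})$.

Some of our tools come from other areas. Moving an event to the earliest free position, and branching when events compete for a position, are the ideas behind the *active schedules* of Giffler and Thompson [3]. Counting from the cheaper of two ends is in the spirit of the meet-in-the-middle method [4]. Path-like certificates for the absence of a homomorphism have been studied in constraint satisfaction [1]. The difficulty here is that an occurrence must also be injective.

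## 2 Episodes, Parallel Pairs and Width

Following [6], an *episode* is a finite acyclic transitive labeled digraph (*ATL-digraph*) whose labels are event types. We write $l(x)$ for the label of a vertex $x$, and $x<y$ if $(x,y)$ is an arc. Thus $<$ is a strict partial order. We put ${\downarrow}a=\{x\mid x\le a\}$ and ${\uparrow}a=\{x\mid x\ge a\}$.

A *chain* is a set of pairwise comparable vertices, and an *antichain* is a set of pairwise incomparable vertices. A *serial episode* is an episode that is a chain, and we identify it with its sequence of labels. A *subepisode* of $D$ is the ATL-digraph induced by a set of vertices, possibly empty. We write $D-z$ and $D-T$ for the subepisodes obtained by deleting a vertex $z$ and a set $T$. The *width* of an episode is the largest size of an antichain. By Dilworth's theorem [2], it equals the least number of chains covering the vertices.

An *embedding* of $D$ into an ATL-digraph $W$ is a label-preserving injection $\varphi$ such that $x<y$ implies $\varphi(x)<\varphi(y)$. If one exists, then we write $D\sqsubseteq W$ and say that $D$ *occurs* in $W$.

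A *parallel pair* is a set of two distinct incomparable vertices with the same label. We denote the number of parallel pairs of $D$ by $p(D)$, and the number of vertices belonging to some parallel pair by $q(D)$. Then $q(D)\le 2p(D)$, and neither number increases when we pass to a subepisode. An ATL-digraph is *parallel-free* if it has no parallel pair.

If $W$ is parallel-free, then its vertices with label $e$ form a chain, denoted by $W_e$. For $w\in W_e$, let $rk(w)$ be the position of $w$ in this chain.

An *event sequence* is a finite set of events $(e,t)$, where $e$ is an event type and $t$ is a time. A *window* consists of its events in a time interval. We regard a window as an ATL-digraph in which $(e,t)$ has label $e$, and $(e,t)<(e',t')$ iff $t<t'$. Simultaneous events are allowed. Two distinct events of the same type have different times, so every window is parallel-free.

## 3 Episodes Constructible from Subepisodes of Bounded Width

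In this section, we formulate constructibility from a given width and prove the main theorem.

**Definition 1.** Let $k\ge1$. An episode $D$ is *constructible from width $k$* if $D\sqsubseteq W$ holds for every parallel-free ATL-digraph $W$ in which all subepisodes of $D$ of width at most $k$ occur. We denote the least such $k$ by $c(D)$.

The condition $c(D)=1$ is precisely constructibility from serial episodes in the sense of [6].

*Example 1.* Let $D$ be the disjoint union of the serial episodes $ab$ and $ac$, so that $p(D)=1$. Both serial episodes occur in $W=abca$. However, both need the first $a$, so $D\not\sqsubseteq W$. Since $D$ has width 2, we have $c(D)=2$.

We call an episode $D$ *$W$-critical* if $D\not\sqsubseteq W$ but $D-z\sqsubseteq W$ for every vertex $z$. Every episode that does not occur in $W$ has a $W$-critical subepisode. Hence it suffices to bound the width of critical episodes.

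For Lemmas 1–5, fix a parallel-free $W$, a $W$-critical episode $D$ and an antichain $Z$ of $D$. Let $p=p(D)$ and $q=q(D)$, and let $Q$ be the set of vertices belonging to parallel pairs. Add to both $D$ and $W$ a least vertex $\bot$ and a greatest vertex $\top$, with two new labels. This changes neither the parallel pairs nor the facts that $D\not\sqsubseteq W$ and $D-z\sqsubseteq W$ for $z\in Z$. Put $Q^+=Q\cup\{\bot,\top\}$.

For every $z\in Z\setminus Q$, choose an embedding $\varphi_z$ of $D-z$ into $W$ that minimizes

$$\sum_{y<z}rk(\varphi_z(y))-\sum_{y>z}rk(\varphi_z(y)).$$

Note that $\varphi_z$ is defined on all of $Q^+$.

**Definition 2.** Let $z\in Z\setminus Q$ and $\bot<y<z$. Let $\rho_z(y)$ be the least vertex of $W_{l(y)}$ that is above $\varphi_z(x)$ for all $x<y$. A vertex $x<y$ is a *tight predecessor* of $y$ if $\rho_z(y)$ is the least vertex of $W_{l(y)}$ above $\varphi_z(x)$. A vertex $x$ *blocks* $y$ under $\varphi_z$ if

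$$l(x)=l(y)\quad\text{and}\quad\rho_z(y)\le\varphi_z(x)<\varphi_z(y).$$

For $z<y<\top$, *tight successors* and *blocking* are defined by reversing all arcs of $D$ and $W$.

The vertex $\rho_z(y)$ exists and is at most $\varphi_z(y)$. A tight predecessor exists because the sets $\{w\in W_{l(y)}\mid w>\varphi_z(x)\}$ are final segments of one chain, and hence are nested. The choice of $\varphi_z$ is invariant under reversing all arcs, so each statement below has a dual.

**Lemma 1.** *Let $z\in Z\setminus Q$ and $\bot<y<z$. Every $w\in W_{l(y)}$ with $\rho_z(y)\le w<\varphi_z(y)$ is the image of a vertex blocking $y$, and every vertex blocking $y$ forms a parallel pair with $y$. In particular, $\varphi_z(y)=\rho_z(y)$ if $y\notin Q$.*

*Proof.* If such a $w$ were not an image, then moving $y$ to $w$ would give an embedding with a smaller value of the minimized sum. Suppose that $x$ blocks $y$. Then $x<y$ would imply $\varphi_z(x)<\rho_z(y)$, and $x\ge y$ would imply $\varphi_z(x)\ge\varphi_z(y)$. Both are impossible. □

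**Lemma 2.** *The set $Z\setminus Q$ can be partitioned into possibly empty sets $Z(a,b)$, indexed by the couples $a<b$ in $Q^+$, with the following properties.*

1. *Every $z\in Z(a,b)$ satisfies $a<z<b$.*
2. *Both $z\mapsto\varphi_z(a)$ and $z\mapsto\varphi_z(b)$ are injective on $Z(a,b)$.*

*Proof.* Let $z\in Z\setminus Q$. For $x<z$ and $y>z$, put

$$U_x=\{w\in W_{l(z)}\mid w>\varphi_z(x)\},\qquad V_y=\{w\in W_{l(z)}\mid w<\varphi_z(y)\}.$$

Suppose that some $w$ belongs to all of these sets. Every other vertex with label $l(z)$ is comparable with $z$, so $w$ is not an image of $\varphi_z$. Mapping $z$ to $w$ then gives $D\sqsubseteq W$, a contradiction. The sets $U_x$ are nested, and so are the sets $V_y$. Hence there exist $x_0<z<y_0$ with $U_{x_0}\cap V_{y_0}=\emptyset$.

Starting at $x_0$, follow tight predecessors until a vertex $a\in Q^+$ is first reached, where $a=x_0$ if $x_0\in Q^+$. Likewise, follow tight successors from $y_0$ until a vertex $b\in Q^+$ is first reached. Put $z$ into $Z(a,b)$. The visited vertices and $z$ form a chain $C_z$ from $a$ to $b$.

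We claim that no embedding $\theta$ of $C_z$ into $W$ satisfies

$$\theta(a)\ge\varphi_z(a)\quad\text{and}\quad\theta(b)\le\varphi_z(b).\tag{1}$$

By Lemma 1, $\varphi_z$ maps each vertex of $C_z$ after $a$, up to $x_0$, to the least vertex with its label above the image of the preceding vertex. So (1) gives $\theta(x_0)\ge\varphi_z(x_0)$ by induction. Dually, $\theta(y_0)\le\varphi_z(y_0)$. Then $\theta(z)\in U_{x_0}\cap V_{y_0}$, which proves the claim.

Let $z,z'\in Z(a,b)$ be distinct, and suppose that $\varphi_z$ and $\varphi_{z'}$ agree at $a$ or at $b$. Their images of the other vertex are comparable. Hence, after exchanging $z$ and $z'$ if necessary, $\theta=\varphi_{z'}$ satisfies (1). Since $Z$ is an antichain, $z'\notin C_z$, so $\varphi_{z'}$ embeds $C_z$. This contradicts the claim. □

We next describe $\varphi_z(a)$ with one bit for each parallel pair meeting ${\downarrow}a$.

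**Definition 3.** For $a\in Q^+$, let $P^-(a)$ and $P^+(a)$ be the sets of parallel pairs meeting ${\downarrow}a$ and ${\uparrow}a$, respectively. The *lower code* of $z\in Z(a,b)$ has one bit for each pair in $P^-(a)$.

1. For a pair contained in ${\downarrow}a$, the bit records which vertex has the smaller image under $\varphi_z$.
2. For a pair $\{x,y\}$ with $y\in{\downarrow}a$ and $x\notin{\downarrow}a$, the bit is 1 iff $x$ blocks $y$ under $\varphi_z$.

The *upper code* of $z$, with one bit for each pair in $P^+(b)$, is defined dually.

**Lemma 3.** *Distinct members of $Z(a,b)$ have distinct lower codes and distinct upper codes. Furthermore, $P^-(a)\cap P^+(b)=\emptyset$. Consequently,*

$$|Z(a,b)|\le\min\{2^{|P^-(a)|},2^{|P^+(b)|}\}\le 2^{\lfloor p/2\rfloor}.$$

*Proof.* Suppose that $z,z'\in Z(a,b)$ have the same lower code, and put $A={\downarrow}a$. We show that $\varphi_z$ and $\varphi_{z'}$ agree on $A$. Then $z=z'$ by Lemma 2.

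Suppose otherwise. Among the vertices $y\in A$ at which they differ, choose one for which $w=\min\{\varphi_z(y),\varphi_{z'}(y)\}$ is minimal in $W$. We may assume that $w=\varphi_z(y)<\varphi_{z'}(y)$. By this choice, for every $x\in A$,

$$\varphi_z(x)<w\ \text{ or }\ \varphi_{z'}(x)<w\quad\Longrightarrow\quad\varphi_z(x)=\varphi_{z'}(x).\tag{2}$$

In particular, the two maps agree on all $x<y$. Hence $\rho_z(y)=\rho_{z'}(y)\le w$. By Lemma 1, $w=\varphi_{z'}(x)$ for some $x$ that blocks $y$ under $\varphi_{z'}$.

If $x\in A$, then $\{x,y\}$ is a parallel pair contained in $A$. Since the codes agree, $\varphi_z(x)<\varphi_z(y)=w$. Then (2) gives $\varphi_{z'}(x)<w$, a contradiction. Hence $x\notin A$.

By Lemma 1, every $w'\in W_{l(y)}$ with $\rho_z(y)\le w'<w$ is an image under both maps. By (2), it is the image of a member of $A$ under one map iff it is so under the other. These positions account for all vertices blocking $y$ under $\varphi_z$. Under $\varphi_{z'}$, the vertex $x$ blocks $y$ as well. Thus more vertices outside $A$ block $y$ under $\varphi_{z'}$ than under $\varphi_z$, although the codes agree. This contradiction proves the statement on lower codes. The statement on upper codes is dual.

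Finally, every vertex of ${\downarrow}a$ is smaller than every vertex of ${\uparrow}b$. Hence no parallel pair meets both sets. □

When many parallel pairs share vertices, the following bound is better.

**Lemma 4.** *It holds that $|Z(a,b)|\le2^q$.*

*Proof.* By Lemma 3, we may assume that $q\ge1$. For $z\in Z(a,b)$, follow tight predecessors from $a$ down to $\bot$, obtaining a chain $T_z$. For $y\in Q\cap{\downarrow}a$, let $o_z(y)$ be the number of vertices blocking $y$ under $\varphi_z$ if $y\in T_z$, and 0 otherwise. Define $o_z^*$ on $Q\cap{\uparrow}b$ dually.

We first show that $o_z$ determines $z$. By Lemma 1, $rk(\varphi_z(y))$ equals $rk(\rho_z(y))$ plus the number of vertices blocking $y$. Suppose that $o_z=o_{z'}$. Then every $y\in T_z\setminus\{\bot\}$ is blocked by at least as many vertices under $\varphi_{z'}$ as under $\varphi_z$. If the vertex $x$ preceding $y$ in $T_z$ satisfies $\varphi_{z'}(x)\ge\varphi_z(x)$, then $\rho_{z'}(y)\ge\rho_z(y)$, and so $\varphi_{z'}(y)\ge\varphi_z(y)$. By induction, $\varphi_{z'}(a)\ge\varphi_z(a)$. By symmetry, equality holds, and Lemma 2 gives $z=z'$. Dually, $o^*_z$ determines $z$.

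A vertex blocking $y\in T_z$ has its image strictly between the images of $y$ and of the vertex preceding $y$ in $T_z$. The dual statement holds above $b$, and $\varphi_z(a)<\varphi_z(b)$. Hence the vertices counted by $o_z$ and $o_z^*$ are all distinct. They belong to $Q$, so $\sum o_z+\sum o^*_z\le q$.

Put $n=|Q\cap{\downarrow}a|$ and $n^*=|Q\cap{\uparrow}b|$. Since $n+n^*\le q$, every $z$ satisfies $\sum o_z\le q-n$ or $\sum o_z^*\le q-n^*$. There are $\binom qn$ vectors of $n$ nonnegative integers with sum at most $q-n$. Therefore

$$|Z(a,b)|\le\binom qn+\binom q{n^*}\le2^q.\qquad\square$$

Summing Lemma 3 over all couples loses a factor of order $p^2$. The next lemma removes this factor. For an integer $k\ge0$, call a couple $(a,b)$ *$k$-heavy* if $|Z(a,b)|\ge2^{p/2-k}$.

**Lemma 5.** *There are at most $88^2(k+1)^4$ couples that are $k$-heavy.*

*Proof.* By Lemma 3, a $k$-heavy couple $(a,b)$ satisfies

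$$p/2-k\le|P^-(a)|,\,|P^+(b)|\le p/2+k,\tag{3}$$

and at most $2k$ parallel pairs lie outside $P^-(a)\cup P^+(b)$.

Let $H$ be the set of vertices of $Q$ that are first components of $k$-heavy couples. If $a<a'$ are in $Q$, then $P^-(a)\subsetneq P^-(a')$, because a parallel pair containing $a'$ cannot meet ${\downarrow}a$. So the members of $H$ with a given value of $|P^-(a)|$ form an antichain. By (3), $H$ is a union of at most $2k+1$ antichains.

Let $Y\subseteq H$ be a nonempty antichain. We show that $|Y|\le44k+8$. For every $y\in Y$, fix a vertex $b_y$ such that $(y,b_y)$ is $k$-heavy, and a vertex $\bar y$ such that $\{y,\bar y\}$ is a parallel pair. Put $m=4k+1$.

Let $x\in Y$. A vertex $y\in Y\setminus\{x\}$ belongs to neither ${\downarrow}x$ nor ${\uparrow}b_x$. Hence $\bar y\le x$ or $\bar y\ge b_x$, unless $\{y,\bar y\}$ lies outside $P^-(x)\cup P^+(b_x)$. Each parallel pair arises from at most two vertices $y$. Counting $x$ itself as an exception, all but at most $m$ vertices $y\in Y$ satisfy $\bar y\le x$ or $\bar y\ge b_x$.

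Put

$$L=\{y\in Y\mid \bar y\le x'\text{ for some }x'\in Y\},\qquad R=Y\setminus L.$$

No $y\in L$ satisfies $\bar y\ge b_x$, since this would give $x<b_x\le\bar y\le x'$ with $x,x'\in Y$. No $y\in R$ satisfies $\bar y\le x$. Thus the following statements hold for every $x\in Y$.

- (L) All but at most $m$ vertices $y\in L$ satisfy $\bar y\le x$.
- (R) All but at most $m$ vertices $y\in R$ satisfy $\bar y\ge b_x$.

Now fix $x\in Y$, and put $L_x=\{y\in L\mid\bar y\le x\}$ and $n=|L_x|$. For $y\in L_x$, we have $\bar y\in{\downarrow}x$ and $y\notin{\downarrow}x$. Hence the pairs $\{y,\bar y\}$ give $n$ distinct bits of the second kind in the lower code of any $z\in Z(x,b_x)$.

We claim that at most $m$ of these bits are 1. Let $J$ be the set of $y\in L_x$ that block $\bar y$ under $\varphi_z$. If $J\ne\emptyset$, then choose $y_0\in J$ whose image is minimal among the images of $J$. No $y\in J$ satisfies $\bar y\le y_0$, since otherwise

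$$\varphi_z(y)<\varphi_z(\bar y)\le\varphi_z(y_0).$$

Statement (L), applied to $y_0$, gives $|J|\le m$, as claimed.

We have $\sum_{j\le m}\binom nj\le2^m\sum_j\binom nj2^{-j}=2^m(3/2)^n$. Hence Lemma 3 and (3) give

$$2^{p/2-k}\le|Z(x,b_x)|\le2^{|P^-(x)|-n}\sum_{j\le m}\binom nj\le2^{p/2+k+m}(3/4)^n.$$

Thus $(4/3)^n\le2^{6k+1}$. Since $(4/3)^3>2$, we obtain $n\le18k+3$. By (L), $|L|\le n+m\le22k+4$.

For $R$, put $R_x=\{y\in R\mid\bar y\ge b_x\}$. Its members lie outside ${\uparrow}b_x$, so they give $|R_x|$ distinct bits of the second kind in the upper code of any $z\in Z(x,b_x)$. Let $J$ be the set of $y\in R_x$ that block $\bar y$ under $\varphi_z$. If $J\neq\emptyset$, then choose $y_0\in J$ with maximal image. No $y\in J$ satisfies $\bar y\ge b_{y_0}$, since otherwise $\varphi_z(y)>\varphi_z(\bar y)>\varphi_z(y_0)$. So $|J|\le m$ by (R). The same count, applied to upper codes, gives $|R|\le22k+4$.

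Hence $|Y|\le44k+8$. Including $\bot$, the number of first components of $k$-heavy couples is at most

$$(2k+1)(44k+8)+1\le88(k+1)^2.$$

By duality, the same bound holds for second components. □

**Theorem 1.** *There is an absolute constant $C$ such that every episode $D$, with $p=p(D)$ and $q=q(D)$, satisfies*

$$c(D)\le C\cdot2^{p/2}.$$

*Furthermore, $c(D)\le(q+1)^2\min\{2^{\lfloor p/2\rfloor},2^q\}$.*

*Proof.* Let $W$ be parallel-free with $D\not\sqsubseteq W$. We must find a subepisode that does not occur in $W$ and whose width obeys the bounds. Both bounds are nondecreasing in $p$ and $q$. So we may replace $D$ by a $W$-critical subepisode, and it suffices to bound the size of an arbitrary antichain $Z$ in it. By Lemma 2,

$$|Z|\le q+\sum_{a<b}|Z(a,b)|.$$

For each nonempty $Z(a,b)$, take the least $k\ge0$ such that $(a,b)$ is $k$-heavy. Then $|Z(a,b)|\le2^{p/2-k+1}$, by minimality if $k>0$ and by Lemma 3 if $k=0$. Lemma 5 gives

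$$|Z|\le2p+2\cdot88^2\cdot2^{p/2}\sum_{k\ge0}\frac{(k+1)^4}{2^k}.$$

The series converges and $2p=O(2^{p/2})$, which proves the first bound.

For the second bound, put $M=\min\{2^{\lfloor p/2\rfloor},2^q\}$. There are at most $\binom{q+2}2$ couples. By Lemmas 3 and 4,

$$|Z|\le q+\binom{q+2}2M\le(q+1)^2M.\qquad\square$$

Since every window is parallel-free, we obtain the form in which constructibility is used in mining.

**Corollary 1.** *Fix a set of windows of an event sequence. For an episode $X$, let $Occ(X)$ be the set of these windows in which $X$ occurs. Then, for every episode $D$,*

$$Occ(D)=\bigcap_X Occ(X),$$

*where $X$ ranges over the subepisodes of $D$ of width at most $C\cdot2^{p(D)/2}$.*

## 4 Algorithm to Extract a Non-Occurring Subepisode

In this section, we design an algorithm that certifies whether an episode occurs. It also improves on Theorem 1 when the parallel pairs have few consistent orderings.

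Let $r(D)$ be the number of ways to add one arc between the two vertices of every parallel pair of $D$ so that the resulting digraph is acyclic. Then $1\le r(D)\le2^{p(D)}$.

The algorithm NarrowWitness in Figure 1 scans $W$ in a topological order and maintains a set $\Psi$ of partial embeddings. It branches when several vertices of $D$ can use the current vertex of $W$. If no branch succeeds, then it collects one chain from each branch.

```
procedure NarrowWitness(D, W)
/* D: episode, W: parallel-free ATL-digraph */
Ψ ← {the empty map};
foreach vertex w of W in a topological order do begin
    Ψ' ← ∅;
    foreach ψ ∈ Ψ do begin
        K ← {x | ψ(x) is undefined, l(x) = l(w), and
                 ψ(y) is defined and ψ(y) < w for every y < x};
        if K = ∅ then add ψ to Ψ';
        else foreach x ∈ K do add ψ ∪ {x ↦ w} to Ψ';
    end
    Ψ ← Ψ';
end
if some ψ ∈ Ψ is defined on all of D then return ψ;
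X ← ∅;
foreach ψ ∈ Ψ do begin
    x ← a minimal vertex among those at which ψ is undefined;
    add x to X;
    while x is not minimal in D do begin
(*)     x ← a vertex y < x minimizing |{w | l(w) = l(x), w > ψ(y)}|;
        add x to X;
    end
end
return the subepisode of D induced by X;
```

**Fig. 1.** The algorithm NarrowWitness.

**Theorem 2.** *For an episode $D$ and a parallel-free ATL-digraph $W$, the algorithm* NarrowWitness *returns either an embedding of $D$ into $W$, or a subepisode of width at most $r(D)$ that does not occur in $W$. In particular, $c(D)\le r(D)$.*

*Proof.* Every member of $\Psi$ is an embedding of a downward closed set of vertices. So a returned map is an embedding of $D$. Suppose from now on that a subepisode $X$ is returned.

For each final $\psi\in\Psi$, list the mapped vertices in the order in which they were mapped, followed by the others in a topological order. This is a topological order of $D$, and it directs all parallel pairs acyclically. Two distinct branches separate at a step where they choose distinct $x,x'\in K$. These vertices form a parallel pair, which the two lists direct oppositely. Hence $|\Psi|\le r(D)$, and $X$ is covered by at most $r(D)$ chains.

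Suppose that $\theta$ embeds $X$ into $W$. Follow a branch that, at each $w$, chooses $\theta^{-1}(w)$ whenever this vertex exists and belongs to $K$. Let $\psi$ be its final map, and let $x_1<\dots<x_n$ be the chain collected for $\psi$. Then $x_1$ is minimal in $D$, and $\psi$ is defined at every vertex below $x_n$ but not at $x_n$.

We show by induction on $i$ that $\psi(x_i)$ is defined and $\psi(x_i)\le\theta(x_i)$. First, $\theta(x_i)>\psi(y)$ for all $y<x_i$. This is vacuous for $i=1$. For $i>1$, we have $\theta(x_i)>\theta(x_{i-1})\ge\psi(x_{i-1})$, and the assertion follows because the sets compared in line (\*) are nested and the one for $x_{i-1}$ is the smallest.

Consider the step $w=\theta(x_i)$. If $x_i$ has already been mapped, then its image is an earlier vertex with the same label, and hence is smaller than $w$. Otherwise $x_i\in K$, and the branch maps $x_i$ to $w$. This completes the induction. The case $i=n$ is a contradiction, so $X\not\sqsubseteq W$. □

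## 5 Lower Bounds

In this section, we show that the first bound of Theorem 1 is optimal up to a constant factor, even for windows without simultaneous events.

**Definition 4.** A *system* consists of a finite sequence of *blocks* and a finite set of *clauses*. The $i$-th block has its own finite set of variables, each with the range $\{0,\dots,n_i-1\}$. A clause has the form

$$x\ge s\ \Rightarrow\ y\ge t,$$

where $x$ and $y$ are variables of blocks $i<j$, respectively, $0\le s<n_i$ and $0\le t\le n_j$. A *solution* assigns to each variable a value in its range so that all clauses hold and variables in the same block have distinct values.

**Lemma 6.** *For every system, there exist an episode $D$ and a serial episode $W$ with the following properties.*

1. *The vertices of $D$ are the variables and the clauses. Its parallel pairs are the pairs of variables in the same block.*
2. *The clauses on the same two variables form an antichain.*
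3. *For every set $T$ of clauses, $D-T\sqsubseteq W$ iff the system without $T$ has a solution.*

*Proof.* Give the label $e_i$ to the variables of block $i$, and a new label to each clause. Let $D$ be the transitive closure of the arcs $(x,\gamma)$ and $(\gamma,y)$ for all clauses $\gamma=(x\ge s\Rightarrow y\ge t)$. Every path between variables leads to a later block. Hence $D$ is acyclic, and statements 1 and 2 hold.

To obtain $W$, start with $e_1^{n_1}e_2^{n_2}\cdots$, and number the copies of each $e_i$ from 0. For every clause $\gamma=(x\ge s\Rightarrow y\ge t)$, insert its label twice: once in the gap just before copy $s$ of $l(x)$, and once in the gap just before copy $t$ of $l(y)$. If there is no copy $t$, then use the gap just after the last copy. Labels inserted into the same gap are ordered arbitrarily.

A label-preserving injection of the variables into $W$ is the same as an assignment with distinct values in each block. The first copy of $l(\gamma)$ lies between the images of $x$ and $y$ iff the value of $x$ is less than $s$. The second does so iff the value of $y$ is at least $t$. Hence $\gamma$ can be placed between $x$ and $y$ iff the clause holds.

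Every other arc of $D-T$ follows by transitivity from these arcs and from arcs between variables. The latter lead to later blocks, so every assignment preserves them. This proves statement 3. □

**Theorem 3.** *For every $p\ge0$, there exists an episode $D$ with $O(2^{p/2})$ vertices and exactly $p$ parallel pairs, which are mutually disjoint, such that*

$$c(D)\ge2^{\lfloor p/2\rfloor}.$$

*This remains true if $W$ in Definition 1 is restricted to serial episodes.*

*Proof.* The statement is trivial for $p\le1$. Suppose first that $p=2m\ge2$. Take blocks in the order

$$F_1,\dots,F_m,G_m,\dots,G_1.$$

The block $F_i$ has variables $u_i,v_i$, and the block $G_i$ has variables $u_i',v_i'$. Both have the range $\{0,\dots,2^i-1\}$. Impose the inequalities

$$
\begin{aligned}
&\text{(a)}\quad u_{i+1}\ge2u_i,\quad v_{i+1}\ge2u_i&&(1\le i<m),\\
&\text{(b)}\quad u_i'\ge\lfloor u'_{i+1}/2\rfloor,\quad u_i'\ge\lfloor v'_{i+1}/2\rfloor&&(1\le i<m),\\
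&\text{(c)}\quad u_i'\ge u_i,\quad v_i'\ge v_i&&(1\le i\le m),\\
&\text{(d)}\quad u_m'\ge u_m+1.
\end{aligned}
$$

Each has the form $y\ge g(x)$, where $g$ is nondecreasing and the block of $x$ precedes that of $y$. Replace it by the equivalent set of clauses $x\ge s\Rightarrow y\ge g(s)$, for $s$ in the range of $x$. This gives $O(2^m)$ clauses in total. Denote those obtained from (d) by

$$\gamma_s=(u_m\ge s\Rightarrow u_m'\ge s+1)\qquad(0\le s<2^m).$$

First, we show that the system has no solution. Given a solution, put $u_0=u_0'=0$, and suppose that $u_{i-1}=u'_{i-1}=h$. By (a) and (b), or by the ranges if $i=1$, we have $u_i,v_i\ge2h$ and $u_i',v_i'\le2h+1$. By (c), all four values belong to $\{2h,2h+1\}$. Since values in a block are distinct,

$$u_i+v_i=4h+1=u_i'+v_i'.$$

Then (c) gives $u_i=u_i'$. By induction, $u_m=u_m'$, which contradicts (d).

Next, we show that deleting any one $\gamma_s$ gives a system with a solution. Put $u_i=u_i'=\lfloor s/2^{m-i}\rfloor$, and obtain $v_i=v_i'$ from this number by changing its last binary digit. Then (a), (b) and (c) hold, and $u_m=u_m'=s$. The premise of $\gamma_{s'}$ is false for $s'>s$, and its conclusion is true for $s'<s$.

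Let $D$ and $W$ be given by Lemma 6. Then $D$ has $2m$ mutually disjoint parallel pairs, and $D\not\sqsubseteq W$. The $2^m$ vertices $\gamma_s$ form an antichain. Hence every subepisode of width less than $2^m$ omits some $\gamma_s$, and therefore occurs in $W$. Thus $c(D)\ge2^m$.

For $p=2m+1$, add one block with two variables, the range $\{0,1\}$ and no clauses. □

The number of event types in this construction grows exponentially with $p$. This is unavoidable, since an episode with $p$ parallel pairs over a set $\mathcal E$ of event types has width at most $|\mathcal E|+p$.

**Corollary 2.** *Let $f(p)$ be the maximum of $c(D)$ over all episodes with $p$ parallel pairs, with no restriction on event types. Then*

$$f(p)=\Theta(2^{p/2}),\qquad f(0)=1,\quad f(1)=2,\quad f(2)=4.$$

*The corresponding maximum over all episodes with $q(D)\le q$ is $2^{\Theta(q)}$.*

*Proof.* Both asymptotic statements follow from Theorems 1 and 3, since the episodes in Theorem 3 satisfy $q(D)=2p$. Theorem 2 gives $f(p)\le2^p$, and Example 1 gives $f(1)\ge2$.

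For $p=2$, take two blocks with variables $u,v$ and $u',v'$, both with the range $\{0,1\}$. Take the four clauses $x\ge1\Rightarrow y\ge1$ for $x\in\{u,v\}$ and $y\in\{u',v'\}$. Each of the four assignments with distinct values in each block violates exactly one clause, and every clause is violated by one of them. So the system has no solution, but has one after any clause is deleted. The four clauses form an antichain in the episode constructed in Lemma 6, because each lies between the first and the second block. Hence $f(2)\ge4$. □

## 6 Conclusion

In this paper, we have extended constructibility from parallel-free episodes to all episodes. We have shown that an episode with $p$ parallel pairs is constructible from width $O(2^{p/2})$, and that this order is optimal when the number of event types is unrestricted. We have also designed the algorithm NarrowWitness, which certifies non-occurrence by a subepisode of width at most $r(D)$.

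It remains open whether $c(D)=O(\sqrt{r(D)})$ for every episode. This would strengthen the first bound of Theorem 1, and it would be optimal by Theorem 3. Our results bound the width of the subepisodes in Corollary 1, but there may be many of them. Selecting a small sufficient family for mining frequent episodes is a further problem.
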